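# The Feature Complexity of the Gaussian Kernel Multilinear Singular Value Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel function with $D$ inputs turns $N$ samples into a tensor with $N^D$ entries. Wesel and Batselier gave a primal formulation of its Multilinear Singular Value Decomposition (MLSVD) in terms of feature maps and a compatibility tensor. They asked for an analogue of the Gaussian kernel, and for approximations that make this formulation usable. In this paper we determine, up to a fixed polynomial factor, how many features the Gaussian kernel with $D$ inputs needs. At fixed relative Frobenius error, and with a diagonal compatibility tensor, the worst-case number for large $N$ is
$$N^{\ln D-\ln\ln D+O(1)}.$$
The upper bound holds for all data, in every dimension and at every bandwidth. It is attained by an explicit sampler, and $N$ can be replaced by an effective sample size. The lower bound is unconditional and also applies to tensor trains and hierarchical Tucker decompositions. As a consequence, the kernel MLSVD of order $D$ can be approximated in time $N^{O(\log D)}$. The polynomial and exponential tensor kernels, in contrast, can require on the order of $N^{D/2}$ features.

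**Keywords:** Multilinear Singular Value Decomposition · Tensor Kernels · Random Features · Tensor Networks · Kernel Machines

## 1 Introduction

Rahimi and Recht (2007) showed that the Gaussian kernel can be replaced by an inner product of finitely many random features. A learning problem posed in the dual, in terms of a kernel matrix, can then be solved in the primal at a cost linear in the number of samples.

Wesel and Batselier (2024) brought the primal-dual viewpoint to the *Multilinear Singular Value Decomposition* (MLSVD) of De Lathauwer et al. (2000). Their dual problem concerns a *kernel tensor* of order $D$. Their primal problem works with $D$ feature matrices coupled by a *compatibility tensor*. When all modes carry the same data, one obtains a higher-order *Kernel Principal Component Analysis* (KPCA). They leave two questions open. Which kernels with more than two inputs can play the role of the Gaussian? Can such kernels be approximated by feature maps and a core?

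The difficulty lies in the order. The kernel tensor has $N^D$ entries, and a dense compatibility tensor for $M$ features has $M^D$. Random Fourier features make the compatibility tensor diagonal, but they control the absolute error of the entries. Since most entries can be tiny, a small relative error may take about $N^{D-1}$ of these features.

In this paper we answer both questions for the product of ordinary Gaussian kernels over all pairs of inputs. Throughout, let
$$\alpha=\ln D-\ln\ln D .$$
Let $M^*(N,D,\varepsilon)$ be the least number of rank-one terms that suffices to approximate this kernel tensor to relative Frobenius error $\varepsilon\in(0,1)$, for all sets of $N$ points, all dimensions and all bandwidths. We prove that
$$(1-\varepsilon^2)\,N^{\alpha-5}\;\le\;M^*(N,D,\varepsilon)\;\le\;\big\lceil 2\varepsilon^{-2}N^{\alpha+9}\big\rceil .$$
The upper bound holds for all $N$ and all $D\ge2$, and the lower bound for all $N\ge N_0(D)$. The exponent therefore grows only logarithmically with the order, and no bound polynomial in $N$ and $D$ is possible.

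Section 2 introduces the kernel. Section 3 proves both bounds and derives their consequences for the MLSVD and for other kernels. Earlier work is reviewed in Section 4, and Section 5 lists what remains open. Appendix A treats $D$ different data sets.

## 2 Background

We write tensors in calligraphic letters and matrices in bold. The symbol $\otimes$ denotes the outer product, $\|\cdot\|$ the Euclidean or Frobenius norm, and $\|\cdot\|_2$ the spectral norm. We put $H_k=1+\frac12+\dots+\frac1k$. In operation counts, exponentials, logarithms and draws of uniform or normal variables have unit cost.

For $y_1,\dots,y_a\in\mathbb R^n$, let $\bar y_a$ be their mean and let
$$Q_a=\sum_{b\le a}\|y_b-\bar y_a\|^2=\frac1a\sum_{b<b'\le a}\|y_b-y_{b'}\|^2 .$$
We use two standard identities, the second of which is the update of Welford (1962):
$$\sum_{b\le a}\|y_b-t\|^2=Q_a+a\|t-\bar y_a\|^2, \tag{1}$$
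$$Q_{a+1}=Q_a+\tfrac a{a+1}\|y_{a+1}-\bar y_a\|^2. \tag{2}$$

**Definition 2.1 (Gaussian kernel tensor).** The Gaussian kernel with $D\ge2$ inputs is
$$\kappa(y_1,\dots,y_D)=e^{-Q_D/2}=\prod_{a<b}\exp\Big(-\frac{\|y_a-y_b\|^2}{2D}\Big).$$
The kernel tensor of the data $x_1,\dots,x_N\in\mathbb R^n$ has entries
$$\mathcal K_{i_1\dots i_D}=N^{-D/2}\kappa(x_{i_1},\dots,x_{i_D}).$$

The factor $N^{-D/2}$ does not affect relative errors. Any other bandwidth is obtained by rescaling the data.

For $t\in\mathbb R^n$ define
$$g(t)=N^{-1/2}\big(e^{-\|x_i-t\|^2/2}\big)_{i=1}^N,\qquad p(t)=\|g(t)\|^2=\frac1N\sum_ie^{-\|x_i-t\|^2}.$$
By (1), the kernel tensor has a representation with a continuum of features:
$$\mathcal K=c\int g(t)^{\otimes D}\,dt,\qquad c=(D/2\pi)^{n/2}. \tag{3}$$

**Definition 2.2 (Effective sample size).** Let $\rho=\max_tp(t)\le1$. An effective sample size is any number $r\ge1/\rho$.

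Since $p(x_1)\ge1/N$, the choice $r=N$ is always valid. If a fraction $f$ of the data lies in a ball of radius $\ell$, then $r=e^{\ell^2}/f$ is valid, whatever $N$ and $n$ are.

Let $P$ be the uniform law on $\{1,\dots,N\}$. Given indices $i_1,i_2,\dots$, we always write $y_a=x_{i_a}$. Define $Z_k=\mathbb E_{P^k}e^{-Q_k}$. From the definition and (1),
$$Z_D=\|\mathcal K\|^2,\qquad Z_k=(k/\pi)^{n/2}\int p(t)^k\,dt,\qquad Z_k\ge\rho^k. \tag{4}$$

Finally, a *primal representation* in the sense of Wesel and Batselier (2024) is a factorization
$$\hat{\mathcal K}=\mathcal C\times_1\mathbf\Phi_1\times_2\cdots\times_D\mathbf\Phi_D$$
with feature matrices $\mathbf\Phi_d\in\mathbb R^{N\times M}$ and compatibility tensor $\mathcal C$. If $\mathcal C$ is diagonal, this is a sum of $M$ rank-one tensors.

## 3 Optimal Features for the Gaussian Kernel MLSVD

Put $m=\lfloor D/2\rfloor$. We will discretize (3) by sampling. For even $D$, the integral of the norm of the integrand is $c\int p^m=Z_m$, so the number of samples is governed by $Z_m^2/Z_D$. Our main result thus needs two preparations: a way to sample, and a sharp bound on this ratio.

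**Definition 3.1 (Mean walk).** A mean walk of length $k$ draws $i_1$ from $P$. For $a=1,\dots,k-1$ it then draws $i_{a+1}=i$ with probability
$$\frac1{Nz_a}\exp\Big(-\frac a{a+1}\|x_i-\bar y_a\|^2\Big),$$
where $z_a$ is the normalizing constant. The weight of the walk is $\omega=z_1\cdots z_{k-1}$.

**Lemma 3.2.** *For a mean walk of length $k$ and any function $f$ of its indices,*
$$\mathbb E[\omega f]=\mathbb E_{P^k}[e^{-Q_k}f],\qquad \omega\le\rho^{k-H_k}.$$
*In particular, $Z_k=\mathbb E\,\omega\le\rho^{k-H_k}$.*

*Proof.* By (2), the walk produces a given tuple with probability $N^{-k}e^{-Q_k}/\omega$. This proves the identity. Jensen's inequality gives $z_a\le p(\bar y_a)^{a/(a+1)}\le\rho^{1-1/(a+1)}$, and multiplying over $a$ proves the bound. ∎

Since $2m\ge D-1$ and $1+2H_m\le2+2\ln D$, Lemma 3.2 and (4) yield
$$Z_m^2\le\rho^{2m-2H_m}\le r^{2+2\ln D}Z_D. \tag{5}$$
This exponent is already logarithmic in $D$. The next theorem replaces it by the optimal one.

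**Theorem 3.3 (Doubling inequality).** *For all data, every effective sample size $r$ and every $D\ge2$,*
$$Z_m^2\le r^{\alpha+9}Z_D .$$

*Proof.* For $D\le200$ we have $\ln D+\ln\ln D\le7$, so the claim follows from (5). Let $D>200$. We first bound $\ln(Z_m^2/Z_D)$ by a mutual information. We then estimate the increments of this information in two ways, and combine the estimates.

*Step 1: reduction to mutual information.* Let $t$ have density $(m/\pi)^{n/2}p(t)^m/Z_m$. Given $t$, let $i_1,\dots,i_D$ be independent with law
$$\nu_t(i)=\frac{e^{-\|x_i-t\|^2}}{Np(t)} .$$
Let $\pi_a$ be the law of $(i_1,\dots,i_a)$. By (1), the joint density of $(t,i_1,\dots,i_m)$ is proportional to $\exp(-Q_m-m\|t-\bar y_m\|^2)$. Hence
$$\pi_m=P^me^{-Q_m}/Z_m,\qquad \mathbb E[t\mid i_1,\dots,i_m]=\bar y_m. \tag{6}$$

Let $\mu_t=\sum_i\nu_t(i)x_i$. With KL denoting relative entropy, define
$$u=\mathbb E\,\mathrm{KL}(\nu_t\|P),\qquad v=\mathbb E\|y_1-\mu_t\|^2,\qquad s=u+v.$$
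Let $I_a$ be the mutual information between $t$ and $(i_1,\dots,i_a)$. It is nondecreasing in $a$. Conditional independence gives
$$\mathrm{KL}(\pi_a\|P^a)=au-I_a,\qquad \mathbb E\,Q_a=(a-1)v. \tag{7}$$

The Gibbs variational inequality states that $\ln\mathbb E_{P^a}e^f\ge\mathbb E_{\pi_a}f-\mathrm{KL}(\pi_a\|P^a)$, with equality when $\pi_a\propto P^ae^f$. Taking $f=-Q_a$ and using (6) and (7), we get
$$\ln Z_a\ge G_a:=-as+I_a+v,\qquad \ln Z_m=G_m. \tag{8}$$
Consequently,
$$2\ln Z_m-\ln Z_D\le(D-2m)s+2I_m-I_D+v\le I_m+2s. \tag{9}$$

Fix $1\le a<m$, and let $\mathcal F$ be generated by $i_1,\dots,i_a$. Put $\Delta_a=I_{a+1}-I_a$ and $\bar\nu=\mathbb E[\nu_t\mid\mathcal F]$. By the chain rule, $\Delta_a=\mathbb E\,\mathrm{KL}(\nu_t\|\bar\nu)$. If a random point $z$ is conditionally independent of $t$ given $\mathcal F$, then
$$\mathbb E\,\mathrm{KL}(\nu_t\|\nu_z)=\Delta_a+\mathbb E\,\mathrm{KL}(\bar\nu\|\nu_z)\ge\Delta_a. \tag{10}$$
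Steps 2 and 3 use two different choices of $z$.

*Step 2: a first estimate.* Let $z$ be a conditionally independent copy of $t$ given $\mathcal F$. From the form of $\nu_t$,
$$\mathrm{KL}(\nu_t\|\nu_z)+\mathrm{KL}(\nu_z\|\nu_t)=2\langle t-z,\mu_t-\mu_z\rangle .$$
The two terms on the left have the same expectation, so (10) gives
$$\Delta_a\le\mathbb E\langle t-z,\mu_t-\mu_z\rangle=2\gamma,\qquad \gamma:=\mathbb E\big\langle t-\mathbb E[t\mid\mathcal F],\,\mu_t\big\rangle .$$

Put $q=\bar y_m-\mathbb E[\bar y_m\mid\mathcal F]$. For $a<b\le m$ we have $\mathbb E[y_b\mid t,\mathcal F]=\mu_t$. Together with (6), this shows
$$\gamma=\mathbb E\big\langle t-\mathbb E[t\mid\mathcal F],\,y_b\big\rangle=\mathbb E\langle q,y_b\rangle .$$
For $b\le a$ we have $\mathbb E\langle q,y_b\rangle=0$. We sum over $b\le m$ and use that conditional expectation minimizes the mean square error:
$$(m-a)\gamma=m\,\mathbb E\|q\|^2\le m\,\mathbb E\|\bar y_m-\bar y_a\|^2=mv\Big(\frac1a-\frac1m\Big).$$
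Therefore
$$\Delta_a\le2v/a. \tag{11}$$

*Step 3: removing the factor two.* For every $z$,
$$\mathrm{KL}(\nu_t\|\nu_z)=\mathrm{KL}(\nu_t\|P)+\sum_i\nu_t(i)\|x_i-z\|^2+\ln p(z).$$
Take $z=\bar y_a$ in (10). Since $\mathbb E\|y_{a+1}-\bar y_a\|^2=v(1+1/a)$, we obtain
$$\Delta_a\le s+\frac va+\mathbb E\ln p(\bar y_a).$$

To bound the last term, note that (1) implies $Q_m\le Q_a+\sum_{b=a+1}^m\|y_b-\bar y_a\|^2$. It follows that
$$Z_m\ge\mathbb E_{P^a}\big[e^{-Q_a}p(\bar y_a)^{m-a}\big].$$
The Gibbs inequality and (8) now give $G_m\ge G_a+(m-a)\,\mathbb E\ln p(\bar y_a)$. Substituting the values of $G_m$ and $G_a$, we find
$$\Delta_a\le\frac va+\frac{I_m-I_a}{m-a}. \tag{12}$$

By (11), the second terms in (12) have a small sum:
$$\sum_{a=1}^{m-1}\frac{I_m-I_a}{m-a}\le2v\sum_{\substack{1\le j,b<m\\ j+b\ge m}}\frac1{jb}\le4v. \tag{13}$$
For the last inequality, use $\frac1{jb}\le\frac1m\big(\frac1j+\frac1b\big)$ and note that each $j$ is paired with exactly $j$ values of $b$.

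*Step 4: summation.* Let $k=\lceil\frac12\ln D\rceil$. Then $k\le m$, $k\le\alpha+1$ and $\ln(m/k)\le\alpha$. Relative entropy is nonnegative, so (7) gives $I_k\le ku$. For the remaining increments we use (12) and (13):
$$I_m\le ku+v\big(1+\ln(m/k)\big)+4v\le(\alpha+5)s .$$
By (4) and (8),
$$-m\ln r\le\ln Z_m=G_m\le-(m-\alpha-6)s .$$
For $D>200$ we have $(\alpha+6)(\alpha+9)\le(\ln D+6)(\ln D+9)\le D-1\le2m$. In particular $m>\alpha+6$, and (9) yields
$$2\ln Z_m-\ln Z_D\le(\alpha+7)s\le\frac{(\alpha+7)m}{m-\alpha-6}\ln r\le(\alpha+9)\ln r. \qquad∎$$

We next turn the mean walk into a quadrature rule for (3).

**Definition 3.4 (Random feature).** Let $\theta=D/2-m\in\{0,\frac12\}$. Run a mean walk of length $m$, and draw $\xi\sim\mathcal N(0,\mathbf I_n/D)$ independently. The center and the weight of the feature are
$$t=\bar y_m+\xi,\qquad w=\omega\,e^{\theta\|\xi\|^2}p(t)^{-m}.$$

**Lemma 3.5.** *For every measurable $f\ge0$ we have $\mathbb E[wf(t)]=c\int f$. Moreover, $Y=w\|g(t)\|^D$ satisfies*
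$$(\mathbb EY)^2\le r^{\alpha+9}\|\mathcal K\|^2,\qquad \mathbb EY^2\le r^{2+2\ln D}\|\mathcal K\|^2 .$$

*Proof.* The density of $\xi$ is $c\,e^{-D\|\xi\|^2/2}$. By Lemma 3.2 and (1),
$$\mathbb E[wf(t)]=c\int\mathbb E_{P^m}\big[e^{-Q_m-m\|t-\bar y_m\|^2}\big]\,p(t)^{-m}f(t)\,dt=c\int f .$$
Next, $Y=\omega\,\big(e^{\|\xi\|^2}p(t)\big)^\theta$. Conditionally on the walk,
$$\mathbb E_\xi\big[e^{\|\xi\|^2}p(\bar y_m+\xi)\big]=\frac1N\sum_ie^{-(1-2/D)\|x_i-\bar y_m\|^2}\le1 .$$
Hence $\mathbb E_\xi Y^2\le\omega^2$ for both values of $\theta$. This implies $\mathbb EY\le Z_m$ and $\mathbb EY^2\le\rho^{2m-2H_m}$. Theorem 3.3 and (5) complete the proof. ∎

The first moment in Lemma 3.5 has the optimal exponent, whereas the second has a larger one. We therefore draw many candidate features and resample them. The following lemma is a two-stage form of Maurey's argument (Pisier, 1981).

**Lemma 3.6 (Resampling).** *Let $\mathcal T_1,\dots,\mathcal T_J$ be independent copies of a random tensor $\mathcal T$, and let $\bar Y=\frac1J\sum_j\|\mathcal T_j\|$. Draw $j_1,\dots,j_M$ independently with probabilities proportional to $\|\mathcal T_j\|$, and set*
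$$\hat{\mathcal K}=\frac{\bar Y}M\sum_{l=1}^M\frac{\mathcal T_{j_l}}{\|\mathcal T_{j_l}\|},$$
*with $\hat{\mathcal K}=0$ if $\bar Y=0$. Then*
$$\mathbb E\|\hat{\mathcal K}-\mathbb E\mathcal T\|^2\le\frac{(\mathbb E\|\mathcal T\|)^2}M+\frac{2\,\mathbb E\|\mathcal T\|^2}J .$$

*Proof.* Given the $\mathcal T_j$, the tensor $\hat{\mathcal K}$ has mean $\frac1J\sum_j\mathcal T_j$ and variance at most $\bar Y^2/M$. This conditional mean has expectation $\mathbb E\mathcal T$ and variance at most $\mathbb E\|\mathcal T\|^2/J$. Add the two variances and use $\mathbb E\bar Y^2\le(\mathbb E\|\mathcal T\|)^2+\mathbb E\|\mathcal T\|^2/J$. ∎

**Theorem 3.7 (Feature approximation).** *Given the data, an effective sample size $r$, an order $D\ge2$ and $\varepsilon\in(0,1)$, let*
$$M=\big\lceil2\varepsilon^{-2}r^{\alpha+9}\big\rceil .$$
*A randomized algorithm using $O(NnD\,\varepsilon^{-2}r^{2\ln D+9})$ operations returns centers $t_1,\dots,t_M$ and a number $\lambda>0$ such that*
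$$\hat{\mathcal K}=\lambda\sum_{l=1}^M\phi_l^{\otimes D},\qquad \phi_l=\frac{g(t_l)}{\|g(t_l)\|},$$
*satisfies $\mathbb E\|\mathcal K-\hat{\mathcal K}\|^2\le\varepsilon^2\|\mathcal K\|^2$.*

*Proof.* Let $\mathcal T=w\,g(t)^{\otimes D}$, with $(t,w)$ as in Definition 3.4. By Lemma 3.5 and (3), $\mathbb E\mathcal T=\mathcal K$, and $\|\mathcal T\|=Y$. Apply Lemma 3.6 with $J=\lceil4\varepsilon^{-2}r^{2+2\ln D}\rceil$. By Lemma 3.5, each of the two error terms is at most $\varepsilon^2\|\mathcal K\|^2/2$.

Drawing one pair $(t,Y)$ takes $O(NnD)$ operations, and no tensor is formed. Resampling takes $O(J+M)$ operations, and evaluating the selected features takes $O(NnM)$. Since $\alpha\le2\ln D$, the total is as stated. ∎

This is a primal representation with $\mathbf\Phi=[\phi_1,\dots,\phi_M]$ in every mode. Its compatibility tensor is $\lambda$ times the diagonal identity tensor. The number of features does not depend on $n$, and it depends on $N$ only through $r$.

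**Remark 3.8 (Random Fourier features).** For independent standard normal vectors $\zeta_a$ with mean $\bar\zeta$, we have
$$\kappa(y_1,\dots,y_D)=\mathbb E\prod_ae^{\mathrm i\langle\zeta_a-\bar\zeta,\,y_a\rangle}.$$
Each draw gives a complex rank-one tensor of norm one, so the average of $M$ draws has mean square error $(1-Z_D)/M$. By Lemma 3.2, the guarantee of Theorem 3.7 then requires $M\ge\varepsilon^{-2}(r^{D-H_D}-1)$ with $r=1/\rho$, on every data set.

### 3.1 A Matching Lower Bound

We call an unfolding *balanced* if its rows are indexed by $k$ of the modes, where $D/3\le k\le2D/3$. The hard data are random points in a ball, chosen so that $p$ is nearly flat on a smaller ball.

**Theorem 3.9 (Optimality).** *For every $D\ge2$ and every $N\ge N_0(D)$, there are $N$ points in dimension $n\le2\ln N$ with the following property. If $\|\mathcal K-\hat{\mathcal K}\|\le\varepsilon\|\mathcal K\|$, then every balanced unfolding of $\hat{\mathcal K}$ has rank at least $(1-\varepsilon^2)N^{\alpha-5}$.*

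*Proof.* Let $\mathbf A$ be a balanced unfolding of $\mathcal K$. By the Eckart–Young theorem, a matrix of rank $R$ has squared distance at least $\|\mathbf A\|^2-R\|\mathbf A\|_2^2$ from $\mathbf A$. It is therefore enough to find data with
$$\|\mathbf A\|^2/\|\mathbf A\|_2^2\ge N^{\alpha-5}.$$
This is automatic if $\alpha\le5$, so assume $\alpha>5$.

*Step 1: the spectral norm.* Define an operator on $L^2(\mathbb R^n)$ by $T_kf=\int g(t)^{\otimes k}f(t)\,dt$. By (3), $\mathbf A=c\,T_kT_{D-k}^*$. The operator $T_k^*T_k$ has the nonnegative kernel
$$\langle g(t),g(t')\rangle^k=p\Big(\frac{t+t'}2\Big)^ke^{-k\|t-t'\|^2/4}\le\rho^ke^{-k\|t-t'\|^2/4}.$$
Schur's test gives $\|T_k\|_2^2\le\rho^k(4\pi/k)^{n/2}$. Hence
$$\|\mathbf A\|_2^2\le\rho^D\Big(\frac{4D^2}{k(D-k)}\Big)^{n/2}\le18^{n/2}\rho^D .$$
Together with (4), this shows that for all data
$$\frac{\|\mathbf A\|^2}{\|\mathbf A\|_2^2}\ge\Big(\frac D{18\pi}\Big)^{n/2}\int\Big(\frac{p(t)}\rho\Big)^Ddt. \tag{14}$$

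*Step 2: the data.* Put $\delta=1/\ln D$, $h=\lfloor\ln N/(1+2\delta)\rfloor$ and $n=2h$. Let $B$ and $B'$ be the centered balls with squared radii $(1+2\delta)h$ and $\delta h$. A ball of squared radius $\beta h$ has volume $(\pi\beta)^hh^h/h!$, and $1\le h^h/h!\le e^h$. Thus
$$\operatorname{vol}B'\ge(\pi\delta)^h,\qquad \tau:=\frac{N\pi^h}{\operatorname{vol}B}\ge Ne^{-(1+2\delta)h}\ge1 .$$
Draw $x_1,\dots,x_N$ independently and uniformly from $B$. With $\zeta\sim\mathcal N(0,\mathbf I_n/2)$,
$$\mathbb E[Np(t)]=\tau\Pr(t+\zeta\in B)\le\tau .$$

For $t\in B'$ we have $\mathbb E\|t+\zeta\|^2\le(1+\delta)h$. By Markov's inequality, the probability above is then at least $\eta:=\delta/(1+2\delta)$.

Let $V$ be the average of $Np$ over $B'$. It is a sum of independent $[0,1]$-valued variables, so $\operatorname{Var}V\le\mathbb EV$. Also $\mathbb EV\ge\eta\tau\ge\eta$. The Paley–Zygmund inequality gives
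$$\Pr(V\ge\eta\tau/2)\ge\eta/8. \tag{15}$$

*Step 3: the maximum of $p$.* For fixed $t$, the variable $Np(t)$ is also a sum of independent $[0,1]$-valued variables. Hence $\mathbb Ee^{Np(t)}\le e^{(e-1)\tau}$, and
$$\Pr\big(Np(t)\ge2\tau+h^2\big)\le e^{-h^2}.$$
The ball $B$ has a $1$-net with $e^{O(h\ln h)}$ points. With probability tending to one as $N\to\infty$, we thus have $Np\le3h^2\tau$ on the whole net.

A maximizer $t^*$ of $p$ satisfies $t^*=\sum_i\nu_{t^*}(i)x_i$, so it lies in $B$. By Jensen's inequality,
$$\frac{p(t)}\rho=e^{-\|t-t^*\|^2}\sum_i\nu_{t^*}(i)\,e^{2\langle x_i-t^*,\,t-t^*\rangle}\ge e^{-\|t-t^*\|^2}.$$
Taking for $t$ a net point within distance one of $t^*$ gives $N\rho\le9h^2\tau$.

*Step 4: conclusion.* For large $N$, some data set satisfies both this bound and the event in (15). For these data, the average of $p/\rho$ over $B'$ is at least $\eta/(18h^2)$. By (14), Jensen's inequality and $D\delta=e^\alpha$,
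$$\frac{\|\mathbf A\|^2}{\|\mathbf A\|_2^2}\ge\Big(\frac{e^\alpha}{18}\Big)^h\Big(\frac\eta{18h^2}\Big)^D .$$
As $N\to\infty$, the logarithm of the right-hand side to base $N$ tends to
$$\frac{\alpha-\ln18}{1+2\delta}\ge\alpha-\ln18-2\delta\alpha\ge\alpha-\ln18-2>\alpha-5. \qquad∎$$

**Corollary 3.10.** *For the data of Theorem 3.9, consider any primal representation with relative error at most $\varepsilon$, with arbitrary feature matrices. Its compatibility tensor has at least $(1-\varepsilon^2)N^{\alpha-5}$ nonzero entries. If the compatibility tensor is stored as a tensor train or in a binary hierarchical Tucker format, then one of its ranks is at least this large.*

*Proof.* Multiplication by feature matrices does not increase the rank of an unfolding, and the rank of a matrix is at most its number of nonzero entries. The middle bond of a tensor train defines a balanced unfolding. In a binary dimension tree, one finds a balanced node by descending to the larger child until at most $2D/3$ modes remain. ∎

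Theorem 3.7 with $r=N$ and Theorem 3.9 give the two bounds on $M^*$ stated in the introduction.

### 3.2 Higher-Order KPCA in the Primal

The tensors $\mathcal K$ and $\hat{\mathcal K}$ are symmetric, so each has the same multilinear singular values in all modes. Denote them by $\sigma_j$ and $\hat\sigma_j$, in decreasing order.

**Corollary 3.11 (Kernel MLSVD).** *The MLSVD of the tensor $\hat{\mathcal K}$ of Theorem 3.7, with its core in factored form, can be computed with $O(NM^2)$ operations and one symmetric eigendecomposition of size $\min(N,M)$. With probability at least $3/4$,*
$$\sum_j(\sigma_j-\hat\sigma_j)^2\le4\varepsilon^2\|\mathcal K\|^2,$$
*and for every $R$ the truncation $\hat{\mathcal K}_R$ to multilinear rank $(R,\dots,R)$ satisfies*
$$\|\mathcal K-\hat{\mathcal K}_R\|\le\sqrt D\,\min_{\mathcal B}\|\mathcal K-\mathcal B\|+2(1+\sqrt D)\,\varepsilon\|\mathcal K\| .$$
*The minimum is over all tensors of multilinear rank at most $(R,\dots,R)$.*

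*Proof.* With $\circ$ denoting an entrywise power, the mode-one unfolding of $\hat{\mathcal K}$ satisfies
$$\hat{\mathbf K}_{(1)}\hat{\mathbf K}_{(1)}^{\mathrm T}=\lambda^2\,\mathbf\Phi\,(\mathbf\Phi^{\mathrm T}\mathbf\Phi)^{\circ(D-1)}\,\mathbf\Phi^{\mathrm T}.$$
A thin QR factorization of $\mathbf\Phi$ reduces this eigenproblem to size $\min(N,M)$ within the stated cost. It yields the $\hat\sigma_j$ and the factor matrix $\mathbf U$. With the primal weights $\mathbf W=\mathbf\Phi^{\mathrm T}\mathbf U$, the core is $\mathcal C\times_1\mathbf W^{\mathrm T}\cdots\times_D\mathbf W^{\mathrm T}$.

By Markov's inequality, $\|\mathcal K-\hat{\mathcal K}\|\le2\varepsilon\|\mathcal K\|$ with probability at least $3/4$. The first bound follows because the vector of singular values is $1$-Lipschitz in the Frobenius norm (Mirsky, 1960). For the second, the truncation bound of De Lathauwer et al. (2000) and the Eckart–Young theorem give
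$$\|\hat{\mathcal K}-\hat{\mathcal K}_R\|^2\le D\sum_{j>R}\hat\sigma_j^2\le D\|\hat{\mathcal K}-\mathcal B\|^2 .$$
Now apply the triangle inequality twice. ∎

The total cost is $O(NnD\,\varepsilon^{-4}r^{2\ln D+O(1)})$. It is linear in $N$ and polynomial in $D$ when $r$ is bounded. For fixed $\varepsilon$, it is at most $n\,N^{O(\log D)}$ for all data.

### 3.3 Other Distance-Based Kernels

Let $\chi$ be a symmetric, conditionally negative definite function that vanishes on the diagonal, such as the $\ell_1$ or $\ell_2$ distance. On a finite set, $\chi$ is a squared Euclidean distance (Schoenberg, 1938). Since the feature count in Theorem 3.7 does not depend on the dimension, it holds with $r=N$ for every kernel $\prod_{a<b}e^{-\chi(y_a,y_b)}$.

A second family consists of scale mixtures. It includes the Laplace kernel $e^{-\sqrt{Q_D}}$ and the rational quadratic kernel $(1+Q_D)^{-1}$.

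**Corollary 3.12 (Scale mixtures).** *Let $\kappa=\int_{[0,\infty)}e^{-\beta Q_D/2}\,d\mu(\beta)$, where $\mu$ is a finite positive measure. For any $N\ge2$ points, the kernel tensor is within relative error $\varepsilon$ of a sum of $\lceil D\varepsilon^{-2}N^{\alpha+10}\rceil$ rank-one tensors.*

*Proof.* Write $\mathcal K=\int\mathcal K_\beta\,d\mu(\beta)$, where $\mathcal K_\beta$ is the Gaussian kernel tensor of the points $\sqrt\beta\,x_i$. Its entries are positive and nonincreasing in $\beta$, and $N^{1-D}\le\|\mathcal K_\beta\|^2\le1$.

Partition the scales into $D$ classes, on each of which $\|\mathcal K_\beta\|^2$ varies by at most a factor $N$. For $\beta\le\beta'$ in the same class,
$$\langle\mathcal K_\beta,\mathcal K_{\beta'}\rangle\ge\|\mathcal K_{\beta'}\|^2\ge N^{-1}\|\mathcal K_\beta\|\,\|\mathcal K_{\beta'}\| .$$
Inner products between different classes are nonnegative. The Cauchy–Schwarz inequality over the classes therefore gives
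$$\Big(\int\|\mathcal K_\beta\|\,d\mu\Big)^2\le DN\|\mathcal K\|^2 .$$

By Lemma 3.5 with $r=N$, the tensor $\mathcal K$ is thus an integral of rank-one tensors whose norms integrate to a number $A$ with $A^2\le DN^{\alpha+10}\|\mathcal K\|^2$. Sampling $M$ of them in proportion to their norms gives an unbiased estimate with mean square error at most $A^2/M$. ∎

### 3.4 Polynomial and Exponential Kernels

Wesel and Batselier (2024) consider the polynomial and exponential tensor kernels of Salzo et al. (2018). These are the powers and the exponential of $\sum_jy_{1,j}\cdots y_{D,j}$. Neither admits a logarithmic exponent.

**Example 3.13.** Let $D=2m$, $N\ge m$ and $x_i=2^{-N/D}(\sigma_i)_{\sigma\in\{\pm1\}^N}$. The polynomial kernel tensor of any degree has entry $1$ when every index occurs an even number of times, and entry $0$ otherwise.

This tensor has at most $(DN)^m$ nonzero entries. Its square unfolding, restricted to increasing tuples, is an identity matrix of size $\binom Nm\ge(N/m)^m$. An approximation of rank at most $\frac12\binom Nm$ therefore has squared relative error at least $\frac12(mD)^{-m}\ge D^{-D}$. So for fixed $D$ and fixed $\varepsilon<D^{-D/2}$, more than $\frac12\binom N{D/2}$ rank-one terms are needed.

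The exponential kernel tensor of the points $\beta x_i$, divided by $e^{\beta^D}$, converges to the same tensor as $\beta\to\infty$. The same bound holds for it when $\beta$ is large.

## 4 Related Work

The kernel MLSVD and the questions studied here are due to Wesel and Batselier (2024). Lijding and Batselier (2026) use its primal formulation with a diagonal compatibility tensor to build a trimodal attention block of linear cost. Their features are learned, and they do not approximate a prescribed nonlinear kernel.

For two inputs, the features of Rahimi and Recht (2007) were followed by data-dependent sampling (Bach, 2017), oblivious sketches (Ahle et al., 2020) and positive features (Choromanski et al., 2021), which have the same form as ours. Musco and Woodruff (2017) and Bakshi et al. (2020) approximate a positive semidefinite matrix of a given target rank in time nearly linear in its side length. For a square unfolding, that length is $N^{D/2}$.

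For tensors, Bucci and Robol (2023) give a multilinear Nyström method based on sketches of the input tensor. The closest feature bounds known to us are those of Budzinskiy (2024), who constructs tensor trains of low rank for functions of higher-order inner products. Those bounds control the absolute entrywise error. We know of no earlier bound on the relative error of the Gaussian kernel tensor, valid for all data, with an exponent sublinear in $D$.

Several of our tools are classical. Equation (3) is the Hubbard–Stratonovich transformation, which Koehler et al. (2022) use to sample Ising models of approximately low rank. The mean walk is an instance of the sequential importance sampling of Rosenbluth and Rosenbluth (1955). Sampling from products of Gaussian mixtures was studied by Ihler et al. (2003). The harmonic sum in Lemma 3.2 parallels the logarithmic regret of predicting by a running mean (Cesa-Bianchi and Lugosi, 2006).

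The chain rule in Theorem 3.3 is used in the spirit of correlation rounding (Raghavendra and Tan, 2012). For regular models in a fixed dimension $n$, mutual information grows like $\frac n2\ln m$ (Clarke and Barron, 1990). Our estimate is non-asymptotic and has $\ln r$ in place of $n/2$.

## 5 Conclusions, Further Research and Applications

The Gaussian kernel with $D$ inputs has primal representations with $O(\varepsilon^{-2}r^{\ln D-\ln\ln D+9})$ features and a diagonal compatibility tensor. Up to an additive constant, no choice of features and no tensor train or hierarchical Tucker format improves this exponent. Higher-order KPCA with this kernel can thus be carried out approximately without forming an object of size exponential in $D$.

Several questions remain. Our bound on the running time is roughly the square of the number of features, and we do not know the optimal time. Theorem 3.9 concerns representations, so it does not exclude a faster algorithm that returns only singular values. Our error is measured against $\|\mathcal K\|$, and a guarantee relative to the discarded singular values alone would be stronger. We have also not optimized the constants $5$ and $9$. For small $D$, the main benefit of Theorem 3.7 is that the feature count depends on $r$ and not on $N$ or $n$.

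A possible application is attention over many modalities with a nonlinear score, since Appendix A provides the diagonal form on which the block of Lijding and Batselier (2026) is based.

## References

- T. D. Ahle, M. Kapralov, J. B. T. Knudsen, R. Pagh, A. Velingker, D. Woodruff and A. Zandieh. Oblivious sketching of high-degree polynomial kernels. *SODA*, 2020.
- F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*, 2017.
- A. Bakshi, N. Chepurko and D. P. Woodruff. Robust and sample optimal algorithms for PSD low-rank approximation. *FOCS*, 2020.
- A. Bucci and L. Robol. A multilinear Nyström algorithm for low-rank approximation of tensors in Tucker format. arXiv:2309.02877, 2023.
- S. Budzinskiy. When big data actually are low-rank, or entrywise approximation of certain function-generated matrices. arXiv:2407.03250, 2024.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
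- K. Choromanski et al. Rethinking attention with Performers. *ICLR*, 2021.
- B. S. Clarke and A. R. Barron. Information-theoretic asymptotics of Bayes methods. *IEEE Trans. Inf. Theory*, 1990.
- L. De Lathauwer, B. De Moor and J. Vandewalle. A multilinear singular value decomposition. *SIAM J. Matrix Anal. Appl.*, 2000.
- A. Ihler, E. Sudderth, W. Freeman and A. Willsky. Efficient multiscale sampling from products of Gaussian mixtures. *NIPS*, 2003.
- F. Koehler, H. Lee and A. Risteski. Sampling approximately low-rank Ising models: MCMC meets variational methods. *COLT*, 2022.
- T. Lijding and K. Batselier. Three at a time, in linear time: trimodal attention from the kernelizable MLSVD. arXiv:2612.12796, 2026.
- L. Mirsky. Symmetric gauge functions and unitarily invariant norms. *Quart. J. Math.*, 1960.
- C. Musco and D. P. Woodruff. Sublinear time low-rank approximation of positive semidefinite matrices. *FOCS*, 2017.
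- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.
- M. N. Rosenbluth and A. W. Rosenbluth. Monte Carlo calculation of the average extension of molecular chains. *J. Chem. Phys.*, 1955.
- S. Salzo, J. A. K. Suykens and L. Rosasco. Solving $\ell^p$-norm regularization with tensor kernels. *AISTATS*, 2018.
- I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.*, 1938.
- B. P. Welford. Note on a method for calculating corrected sums of squares and products. *Technometrics*, 1962.
- F. Wesel and K. Batselier. A kernelizable primal-dual formulation of the multilinear singular value decomposition. arXiv:2410.10504, 2024.

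## Appendix A: Features for $D$ Different Data Sets

Suppose that mode $d$ has its own data set of $N_d\le N$ points in $\mathbb R^n$. Let $g_d$ and $\mathcal K^{[d]}$ be the objects of Section 2 for that set, and let $r$ be an effective sample size for each of the sets. The joint kernel tensor, normalized by $(N_1\cdots N_D)^{-1/2}$, is
$$\mathcal K=c\int g_1(t)\otimes\cdots\otimes g_D(t)\,dt .$$
It need not be symmetric. Put $s_d=\|\mathcal K^{[d]}\|$ and $\Gamma=(s_1\cdots s_D)^{1/D}$. When the data sets coincide, $\Gamma=\|\mathcal K\|$.

**Theorem A.1.** *A randomized algorithm using $O(NnD^3\varepsilon^{-2}r^{2\ln D+9})$ operations returns a primal representation $\hat{\mathcal K}$ with $M=\lceil2\varepsilon^{-2}r^{\alpha+9}\rceil$ features and a diagonal compatibility tensor, such that*
$$\|\mathcal K-\hat{\mathcal K}\|\le2\varepsilon\Gamma$$
*with probability at least $2/3$.*

*Proof.* We first estimate the $s_d$. By Lemma 3.2 and (4), the weight of a mean walk of length $D$ on set $d$ has mean $s_d^2$ and second moment at most $r^{H_D}s_d^4$. Let $\hat s_d^2$ be the average weight of $\lceil400Dr^{H_D}\rceil$ such walks. By Chebyshev's inequality and a union bound, with probability at least $0.99$ we have
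$$\tfrac12\le\hat s_d^2/s_d^2\le\tfrac32\qquad\text{for all }d.$$
Fix estimates with this property.

Partition $\mathbb R^n$ into sets $\Omega_d$ by assigning $t$ to the first $d$ that maximizes $\|g_d(t)\|^D/\hat s_d$. On $\Omega_d$,
$$\prod_{b=1}^D\|g_b(t)\|\le\frac{\|g_d(t)\|^D}{\hat s_d}\prod_{b=1}^D\hat s_b^{1/D}\le\sqrt3\,\Gamma\,\frac{\|g_d(t)\|^D}{s_d}.$$

Choose $d$ uniformly, draw $(t,w)$ from set $d$ as in Definition 3.4, and put
$$\mathcal T=D\,w\,\mathbf 1[t\in\Omega_d]\;g_1(t)\otimes\cdots\otimes g_D(t).$$
Lemma 3.5 gives $\mathbb E\mathcal T=\mathcal K$ and $\mathbb E\|\mathcal T\|^2\le3D^2r^{2+2\ln D}\Gamma^2$. By Hölder's inequality and the same lemma,
$$\mathbb E\|\mathcal T\|=c\int\prod_b\|g_b\|\le\prod_b\Big(c\int\|g_b\|^D\Big)^{1/D}\le r^{(\alpha+9)/2}\,\Gamma .$$

Lemma 3.6 with $J=\lceil12D^2\varepsilon^{-2}r^{2+2\ln D}\rceil$ gives mean square error at most $\varepsilon^2\Gamma^2$. By Markov's inequality, the overall success probability is at least $0.99\cdot\frac34>\frac23$. Each draw costs $O(NnD)$ operations, which gives the stated total. ∎

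**Remark A.2.** The scale $\Gamma$ cannot be replaced by $\|\mathcal K\|$ in general. Let $D=2m$, and take orthonormal vectors $e_{a,i}$ for $a\le m$ and $i\le N$. Give modes $a$ and $a+m$ the data $\beta e_{a,1},\dots,\beta e_{a,N}$. The entries of $\mathcal K$ are then proportional to
$$\exp\big(\beta^2\,\#\{a:i_a=i_{a+m}\}/D\big).$$
As $\beta\to\infty$, the square unfolding divided by its largest entry tends to the identity matrix of size $N^{D/2}$.
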